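# The Statistical Price of Tighter Bounds in Provably Robust Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Provably Robust AdaBoost (PRAdaBoost) of Guo et al. (2022) minimizes an upper bound on the adversarial loss in which each tree is attacked separately. We study how far this bound can be tightened before it stops supporting a margin theory. For trees of bounded depth on $d$ features and $L_\infty$ perturbations, we count the examples needed so that *every* ensemble with robust training margin $\theta$ has small adversarial error. For the bound of PRAdaBoost, $O(\theta^{-2}\log d)$ examples suffice. For the exact margin, $d/\mathrm{polylog}\,d$ examples are necessary, already for depth two and a small constant $\theta$, and this is tight up to logarithmic factors. For a linear programming relaxation, the answer is $2^{\tilde\Theta(1/\theta)}\log d$ when the depth is at least three and $d$ is large in terms of $\theta$. We also construct a base class and a distribution on which, with high probability, PRAdaBoost has adversarial error zero, while the unique maximizer of the exact margin has error close to one.

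## 1. Introduction

Evaluating the adversarial loss of a tree ensemble is NP-hard (Kantchelian et al., 2016). Provably robust boosting therefore optimizes an upper bound in which the adversary may use a different perturbation for each tree (Andriushchenko & Hein, 2019; Guo et al., 2022). Tighter bounds come from merging trees into groups or from linear programming (Chen et al., 2019).

Guo et al. (2022) proved that the training adversarial error of PRAdaBoost decreases exponentially. They left two directions open: the generalization of boosting in the adversarial setting, and the search for other tractable upper bounds. We show that these two goals are in conflict. Without an adversary, any vote of shallow trees with a large training margin generalizes from $O(\log d)$ examples (Schapire et al., 1998). The bound of PRAdaBoost keeps this property, and Table 1 shows what tighter bounds pay.

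*Table 1.* Examples needed before a training margin $\theta$ guarantees small adversarial error, for fixed depth $k\ge3$. The last two rows take $\theta$ to be a small constant. The second row takes $d$ large in terms of $\theta$.

| Margin | Upper bound | Lower bound |
|---|---|---|
| One tree at a time (PRAdaBoost) | $O(\theta^{-2}\log d)$ | |
| Linear programming | $2^{O(\theta^{-1}\log(2/\theta))}\log d$ | $2^{\Omega(1/\theta)}\log d$ |
| Groups of $r\le d$ trees | $O(r\log d)$ | $r\log d/\mathrm{polylog}\,r$ |
| Exact | $O(d\log d)$ | $d/\mathrm{polylog}\,d$ |

Our contributions are the following.

- We prove that exact robust margins need nearly $d$ examples, even for depth two, and that the cost of merging trees is nearly linear in the group size. The proof makes the adversary write a probabilistically checkable proof into the perturbation.
- We prove that the linear programming margin keeps a logarithmic dependence on $d$. For depth at least three and large $d$, it pays exponentially in $1/\theta$, and our two bounds match up to a logarithm in the exponent.
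- We give a base class and a distribution on which PRAdaBoost succeeds, whereas exact optimization of the objective that it relaxes fails.

Section 2 fixes the notation, Sections 3–5 treat the three contributions in turn, and Section 6 concludes. Complete proofs are in the appendices.

## 2. Preliminaries

Examples $(x,y)\in\mathbb R^d\times\{-1,1\}$, with $d\ge2$, are drawn independently from a distribution $\mathcal D$. After rescaling, the perturbation set is $\mathcal N(x)=\{z:\|z-x\|_\infty\le1\}$. We write $[n]=\{1,\dots,n\}$ and $\mathbb I[\cdot]$ for an indicator.

Let $\mathcal H_k$ consist of the decision trees of depth at most $k$, with splits $z_j\le\tau$ and leaves in $\{-1,1\}$. An *ensemble* is a finite sum $F=\sum_t\alpha_th_t$ with $h_t\in\mathcal H_k$, $\alpha_t\ge0$ and $\sum_t\alpha_t=1$. Its exact margin and adversarial error are
$$\rho_*(F;x,y)=\min_{z\in\mathcal N(x)}yF(z),\qquad \mathrm{err}(F)=\Pr_{\mathcal D}[\rho_*(F;x,y)\le0].$$

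We consider two kinds of lower bounds on $\rho_*$. For the first, the ensemble comes with a partition into groups $G$ of at most $r$ trees, and
$$\rho_r(F;x,y)=\sum_G\ \min_{z\in\mathcal N(x)}\ \sum_{t\in G}\alpha_t\,y\,h_t(z).$$
This is the multi-level bound of Chen et al. (2019) in its simplest form. The exact margin is the case $r=\infty$ with a single group. For total weight $A$, the adversarial exponential loss is $\exp(-A\rho_*)$, and the upper bound used by PRAdaBoost is $\exp(-A\rho_1)$.

The second is
$$\rho_{\rm LP}(F;x,y)=\min_{\pi_1,\pi_2,\dots}\ \sum_t\alpha_t\,\mathbb E_{z\sim\pi_t}[y\,h_t(z)],$$
where the $\pi_t$ are distributions on $\mathcal N(x)$ that share the same $d$ one-dimensional marginals. For fixed $k$ this is a linear program of polynomial size. Both $\rho_r$ and $\rho_{\rm LP}$ lie between $\rho_1$ and $\rho_*$.

**Definition 2.1.** The *sample size* of a margin $\rho$ is the least $n_0$ such that the following holds for every $n\ge n_0$ and every $\mathcal D$. With probability at least $0.9$, every ensemble with $\rho\ge\theta$ on all $n$ training examples has $\mathrm{err}(F)\le0.1$. For $\rho_r$, $\rho_{\rm LP}$ and $\rho_*$ we denote it by $n_r(\theta,d,k)$, $n_{\rm LP}(\theta,d,k)$ and $n_*(\theta,d,k)$.

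Our constructions use two kinds of features. A *fixed* feature has value $\pm2$, so it stores a bit that the adversary cannot change. A *free* feature has value $0$. We cut $[-1,1]$ into intervals, so that the adversary may write on it any symbol from a finite alphabet.

All examples in the constructions have label $+1$. To balance the labels, draw $y$ uniformly, store it in one more fixed feature, and multiply each tree by the sign of that feature. This adds one to the depth and changes no margin.

## 3. Exact and Grouped Margins

We begin with the main lower bound.

**Theorem 3.1.** *There are absolute constants $\theta_0,c>0$ with the following property. Let $1\le r\le\infty$ and let $m=\min\{r,d\}$ be sufficiently large. For $k\ge2$ and $0<\theta\le\theta_0$,*
$$n_r(\theta,d,k)\ge\frac{m\log d}{(\log m)^c},\qquad\text{and in particular}\qquad n_*(\theta,d,k)\ge\frac d{(\log d)^c}.$$
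*The same bounds hold for every $\theta\in(0,1)$ when $k$ and $m$ exceed constants depending only on $\theta$.*

The ensemble in the proof stores an encoding of the training sample, and each tree checks a small part of a proof written on the free features. To turn the vote, the adversary has to prove that the current example is *not* in the sample. This is possible on every unseen example. On a training example, every attempt fails a constant fraction of the checks.

The last part of the theorem also applies to approximate bounds. Any bound that reports margin $0.01$ whenever the exact margin is at least $0.99$ inherits the lower bound, for a sufficiently large constant depth.

Standard arguments show that Theorem 3.1 is nearly tight.

**Theorem 3.2.** *For fixed $k$, we have $n_1(\theta,d,k)=O(\theta^{-2}\log d)$. For fixed $k$ and $\theta$, and all $1\le r\le\infty$, we have $n_r(\theta,d,k)=O(\min\{r,d\}\log d)$.*

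**Corollary 3.3.** *Fix $k$ and $\gamma>0$. With probability at least $1-\delta$ over $n$ examples, every run of PRAdaBoost with $T>\gamma^{-2}\ln n$ base learners from $\mathcal H_k$, each of weighted adversarial error in $(0,1/2-\gamma]$, returns an ensemble with*
$$\mathrm{err}(F)=O_k\Big(\sqrt{(\gamma^{-2}\log d+\log(1/\delta))/n}\Big).$$

**Comparisons with previous work**

Margin bounds for ordinary voting classifiers depend on the VC dimension or log-cardinality of the base class, and not on the number of voters (Schapire et al., 1998; Koltchinskii & Panchenko, 2002; Gao & Zhou, 2013). Grønlund et al. (2019) proved nearly matching lower bounds.

Under $L_\infty$ perturbations, Yin et al. (2019) showed that $L_p$-bounded linear classifiers have a polynomial dependence on $d$ exactly when $p>1$. The weights of a vote are $L_1$-bounded, so votes belong to the favorable case. Theorem 3.1 shows that this advantage ends at depth two. Attias et al. (2022) bounded the uniform deviation of the exact margin of mixtures. Their sample size is nearly linear in the number of allowed perturbations, which is exponential in $d$ here.

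Montasser et al. (2019) constructed classes of small VC dimension whose adversarial losses have large VC dimension. In our setting the adversarial losses of single trees have VC dimension $O(\log d)$, so the increase comes entirely from voting.

The closest lower bound is due to Feldman (2016). He showed that uniform convergence of convex Lipschitz functions over the $L_1$ ball needs a sample linear in the dimension, using specially designed functions built from error-correcting codes. We also use codes. The additional difficulty is that our functions must arise from shallow trees minimized over a box.

Theorem 3.1 concerns guarantees that hold for all ensembles of large margin. It does not rule out learners that avoid uniform convergence, such as the bagging methods of Montasser (2026) and Hanneke & Shaeiri (2026).

## 4. Linear Programming Margins

The linear program couples all trees of the ensemble, so Theorem 3.1 suggests that it might also need a sample polynomial in $d$. For a constant margin it does not.

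**Theorem 4.1.** *For fixed $k$ and all $\theta\in(0,1]$,*
$$n_{\rm LP}(\theta,d,k)\le2^{O(\theta^{-1}\log(2/\theta))}\log d .$$

The proof solves the linear program approximately with $O(1/\theta)$ accelerated gradient steps. Each step multiplies the Rademacher complexity by a factor that depends neither on $d$ nor on the number of trees.

For stumps, $\rho_{\rm LP}=\rho_*$, since every $\pi_t$ may be replaced by the product of its marginals. Theorem 4.1 therefore shows that depth two in Theorem 3.1 is the smallest possible.

The exponential dependence on $1/\theta$ is necessary.

**Theorem 4.2.** *Let $q,\sigma\ge1$ be integers and $s=2^\sigma$. If $k\ge3$, $0<\theta\le1/(18q^2\sigma)$ and $d\ge18q^2\sigma(2q+2)^{qs}$, then*
$$n_{\rm LP}(\theta,d,k)\ge s^q\,(\lfloor\log_2d\rfloor-1)/2 .$$

Two choices of parameters are of interest.

- Take $q=1$ and $\sigma=\lfloor1/(18\theta)\rfloor$. For small $\theta$ and all $d$ above a threshold doubly exponential in $1/\theta$, we get $n_{\rm LP}\ge2^{\Omega(1/\theta)}\log d$.
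- Take $\sigma=1$ and $q$ a small multiple of $\log d/\log\log d$. At margin $\theta=1/\log^2d$ we get $n_{\rm LP}\ge d^{\Omega(1/\log\log d)}$, whereas $n_1=O(\log^5d)$.

**Comparisons with previous work**

Chen et al. (2019) used a linear relaxation of the integer program of Kantchelian et al. (2016) for verification. Generalization bounds for surrogate losses of neural networks were given by Khim & Loh (2018) and Yin et al. (2019). We know of no earlier bounds of this kind for linear relaxations of tree ensembles.

Theorem 4.1 draws on two existing ideas. Yoshida (2011) approximated the basic linear program of a bounded-degree constraint problem by a local algorithm, and Chen et al. (2020) bounded the capacity of unrolled solvers. Here a feature may occur in arbitrarily many trees, with arbitrary thresholds and weights.

Theorem 4.2 uses the local decoding of polynomials along lines (Beaver & Feigenbaum, 1990). The decoder is run reversibly from all starting points, as in catalytic branching programs (Potechin, 2017; Cook & Mertz, 2024).

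## 5. An Example Where the Relaxation Helps

Theorem 3.1 says that *some* ensemble of large exact margin overfits. For a suitable base class, exact optimization is forced to return such an ensemble.

**Theorem 5.1.** *There is an absolute constant $k$ such that, for every $n\ge2$, there are a dimension $d=O(n\,\mathrm{polylog}\,n)$, a finite class $\mathcal H\subset\mathcal H_k$ and a distribution with the following property. With probability at least $1-1/n-3(2/3)^n$ over $n$ examples:*

1. *PRAdaBoost, with each base learner minimizing the weighted adversarial $0/1$ loss over $\mathcal H$, has adversarial error $0$ after any $T>18\ln n$ iterations.*
2. *A unique ensemble over $\mathcal H$ maximizes the minimum exact training margin. This margin exceeds $1/2$, and the ensemble has adversarial error at least $1-1/n^2$.*
3. *For all sufficiently large $A$, every minimizer of the empirical adversarial exponential loss, among nonnegative combinations of $\mathcal H$ of total weight at most $A$, has adversarial error at least $1-1/n^2$.*

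Unique empirical minimizers that overfit are known in stochastic convex optimization (Shalev-Shwartz et al., 2009). Theorem 5.1 exhibits this behavior for the objective that PRAdaBoost relaxes. The class $\mathcal H$ is specially constructed, and we make no such claim for optimization over all of $\mathcal H_k$.

## 6. Conclusion

The upper bound of PRAdaBoost was introduced for computational reasons, but it also controls capacity. For trees of bounded depth, merging $r\le d$ trees raises the worst-case sample size by a factor of nearly $r$, and linear programming raises it by a factor exponential in $1/\theta$. It remains open whether the polylogarithmic gap between Theorems 3.1 and 3.2 can be closed, and whether semidefinite relaxations keep a logarithmic dependence on $d$.

## References

Andriushchenko, M. and Hein, M. Provably robust boosted decision stumps and trees against adversarial attacks. *NeurIPS*, 2019.

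Attias, I., Kontorovich, A., and Mansour, Y. Improved generalization bounds for adversarially robust learning. *JMLR*, 2022.

Beaver, D. and Feigenbaum, J. Hiding instances in multioracle queries. *STACS*, 1990.

Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2009.

Ben-Sasson, E. and Sudan, M. Short PCPs with polylog query complexity. *SIAM J. Computing*, 2008.

Chen, H., Zhang, H., Si, S., Li, Y., Boning, D., and Hsieh, C.-J. Robustness verification of tree-based models. *NeurIPS*, 2019.

Chen, X., Zhang, Y., Reisinger, C., and Song, L. Understanding deep architecture with reasoning layer. *NeurIPS*, 2020.

Cook, J. and Mertz, I. Tree evaluation is in space $O(\log n\cdot\log\log n)$. *STOC*, 2024.

Dinur, I. The PCP theorem by gap amplification. *J. ACM*, 2007.

Dudley, R. M. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

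Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Gao, W. and Zhou, Z.-H. On the doubt about margin explanation of boosting. *Artificial Intelligence*, 2013.

Grønlund, A., Kamma, L., Larsen, K. G., Mathiasen, A., and Nelson, J. Margin-based generalization lower bounds for boosted classifiers. *NeurIPS*, 2019.

Guo, J.-Q., Teng, M.-Z., Gao, W., and Zhou, Z.-H. Fast provably robust decision trees and boosting. *ICML*, 2022.

Hanneke, S. and Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

Kantchelian, A., Tygar, J. D., and Joseph, A. Evasion and hardening of tree ensemble classifiers. *ICML*, 2016.

Khim, J. and Loh, P.-L. Adversarial risk bounds via function transformation. arXiv:1810.09519, 2018.

Koltchinskii, V. and Panchenko, D. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 2002.

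Maurer, A. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*. MIT Press, 2nd edition, 2018.

Montasser, O. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

Montasser, O., Hanneke, S., and Srebro, N. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

Potechin, A. A note on amortized branching program complexity. *CCC*, 2017.

Schapire, R. E., Freund, Y., Bartlett, P., and Lee, W. S. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Stochastic convex optimization. *COLT*, 2009.

Spielman, D. A. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Information Theory*, 1996.

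Yin, D., Ramchandran, K., and Bartlett, P. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

Yoshida, Y. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. *STOC*, 2011.

## A. Proof of Theorem 3.1

We use two published results.

**Good codes** (Spielman, 1996). There is $\delta_0>0$ such that, for every $B$, some code $E:\{0,1\}^B\to\{0,1\}^{O(B)}$ has relative distance at least $\delta_0$ and an encoding circuit of size $O(B)$. After prefixing the message and adjusting $\delta_0$, we may assume that $E(u)$ begins with $u$.

**Short assignment testers**, also called PCPs of proximity (Dinur, 2007, building on Ben-Sasson & Sudan, 2008). There are a finite alphabet $\Sigma\supseteq\{0,1\}$ and $\eta_0>0$ with the following property. Every satisfiable Boolean circuit of size $B$ has a list of $B\,\mathrm{polylog}\,B$ constraints. Each constraint involves two variables, taken from the inputs of the circuit and from auxiliary $\Sigma$-valued variables. Moreover:

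- If an input is accepted, some assignment of the auxiliary variables satisfies all constraints.
- If an input has relative Hamming distance at least $\delta$ from every accepted input, every assignment violates at least an $\eta_0\delta$ fraction of the constraints.

**Lemma A.1.** *There is $\theta_0>0$ such that the following holds for all $N\ge2$ and $w\ge1$, with some $M=O(N\,\mathrm{polylog}\,N)$. There are positive examples $x_{i,b}$, for $i\in[N^3]$ and $b\in[w]$, with at most $M+2^w$ features, such that for all sets $I_1,\dots,I_w\subseteq[N^3]$ of size at most $N$:*

*(a) Some ensemble of $O(M)$ trees of depth at most two has $\rho_*\ge\theta_0$ at $x_{i,b}$ if $i\in I_b$, and $\rho_*\le-\theta_0$ otherwise.*

*(b) For each $\theta\in(0,1)$, some uniform vote of $R=O_\theta(M)$ trees of depth $O_\theta(1)$ has $\rho_*\ge\theta$ at $x_{i,b}$ if $i\in I_b$, and $\rho_*=-1$ otherwise. The number $R$ does not depend on the sets.*

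*Proof.* Write a set $I$ as a list $u(I)$ of $N$ entries, padded with zeros, using $B=N\lceil\log_2(N^3+1)\rceil$ bits. Consider the circuit that accepts $(U,V)$ exactly when $U=E(u)$ and $V=E(v)$ are codewords and the first entry of $v$ differs from every entry of $u$. It has size $O(B)$.

The input $(E(u(I)),E(u(\{i\})))$ is accepted if $i\notin I$. If $i\in I$, it is a rejected pair of codewords, so its relative distance from every accepted input is at least $\delta_0/2$. Take an assignment tester for this circuit and put $\eta=\eta_0\delta_0/2$. Let $M$ bound both its number of constraints and its number of variables.

The example $x_{i,b}$ has three blocks of features:

- fixed features storing $V=E(u(\{i\}))$;
- one free feature, with alphabet $\Sigma$, for each auxiliary variable;
- one fixed feature for each $c\in\{0,1\}^w$, storing the bit $c_b$.

The examples do not depend on the sets. Given the sets, the trees read the $j$-th bit of $U$ from the feature of the third block indexed by
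$$c=\big(E(u(I_1))_j,\dots,E(u(I_w))_j\big).$$
Throughout $\mathcal N(x_{i,b})$ they therefore read $U=E(u(I_b))$. Let $\mathrm{sat}(z)$ be the fraction of constraints satisfied at $z$. Then
$$\max_{z\in\mathcal N(x_{i,b})}\mathrm{sat}(z)\ \begin{cases}=1&\text{if }i\notin I_b,\\ \le1-\eta&\text{if }i\in I_b.\end{cases}\tag{1}$$

For (a), the indicator that a variable takes a given value is a difference of two functions $\mathbb I[z_j\le\tau]$. The indicator of a constraint is thus a signed sum of at most $4|\Sigma|^2$ products of two such functions. Each product equals $(1+h)/2$ for some $h\in\mathcal H_2$.

The class $\mathcal H_2$ contains the constants $\pm1$ and is closed under negation. Hence $1-\eta/2-\mathrm{sat}(z)$ is a nonnegative combination of $O(M)$ trees, of total weight at most $1+4|\Sigma|^2$. Normalizing the weights and applying (1) proves (a) with $\theta_0=\eta/(2+8|\Sigma|^2)$.

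For (b), let $\delta=(1-\theta)/4$ and choose $q$ with $(1-\eta)^q\le\delta$. Draw $R$ independent uniform $q$-tuples of constraints. Fix an assignment of all variables that satisfies at most a $1-\eta$ fraction of the constraints. By Hoeffding's inequality, it fully satisfies more than $2\delta R$ tuples with probability at most $\exp(-2\delta^2R)$. There are at most $|\Sigma|^M$ assignments, so for some $R=O(M/\delta^2)$ one list of tuples avoids all these events.

For each tuple take the tree that outputs $-1$ exactly when its $q$ constraints all hold. Its depth is at most $2q|\Sigma|$. By (1), the uniform vote has exact margin at least $1-4\delta=\theta$ if $i\in I_b$, and $-1$ otherwise. ∎

*Proof of Theorem 3.1.* Put $w=\lfloor\log_2d\rfloor-1$. Choose $N\ge m/\mathrm{polylog}\,m$ so that $M\le d/2$ and the ensemble of Lemma A.1 has at most $r$ trees. These trees form a single group, so $\rho_r=\rho_*$.

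Let $\mathcal D$ be uniform on $\{x_{i,b}:i\in[N],\,b\in[w]\}$. Given any sample of size $\lfloor Nw/2\rfloor$, let $I_b$ be the set of $i$ for which $x_{i,b}$ was drawn. The resulting ensemble has the required margin on the whole sample, and its adversarial error is at least $1/2$. Hence $n_r\ge Nw/2$. Parts (a) and (b) of the lemma give the two statements. ∎

## B. Proofs of Theorem 3.2 and Corollary 3.3

Let $\mathfrak R_n(\mathcal G)$ be the supremum, over samples of size $n$, of $\mathbb E\sup_{f\in\mathcal G}\frac1n\sum_i\varepsilon_if(x_i,y_i)$, where the $\varepsilon_i$ are independent uniform signs. We use the following standard facts (Dudley, 1978; Mohri et al., 2018).

- Taking the convex hull does not change $\mathfrak R_n$.
- A $[-1,1]$-valued class with at most $\Gamma$ restrictions to any sample has $\mathfrak R_n\le\sqrt{2\ln\Gamma/n}$.
- A binary class of VC dimension $v$ has $\mathfrak R_n=O(\sqrt{v/n})$. Consequently, under any distribution, some $O(v/\theta^2)$ points approximate all its means within $\theta$.

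**Lemma B.1.** *Let $\rho\le\rho_*$. Suppose that for every $F$, the function $\rho(F;\cdot)$ is uniformly within $\theta/4$ of some $f\in\mathcal G$. With probability at least $1-\delta$, every $F$ with $\rho\ge\theta$ on the sample satisfies*
$$\mathrm{err}(F)\le4\mathfrak R_n(\mathcal G)/\theta+\sqrt{\ln(1/\delta)/(2n)}.$$

*Proof.* Let $\phi$ equal $1$ up to $\theta/4$, equal $0$ from $3\theta/4$ on, and be linear in between. Then $\mathbb I[\rho_*\le0]\le\phi(f)\le\mathbb I[\rho<\theta]$. Apply the Rademacher generalization bound to $\phi\circ\mathcal G$ (Mohri et al., 2018, Theorem 3.3). By contraction, $\mathfrak R_n(\phi\circ\mathcal G)\le(2/\theta)\mathfrak R_n(\mathcal G)$. ∎

*Proof of Theorem 3.2.* Pad every tree to have $K=2^k-1$ splits. Let $\mathcal V_T$ be the class of exact margins of uniform votes of $T$ trees. On $n$ examples, such a margin is determined by the leaf labels, the split features, and the weak order of the thresholds together with the $2n$ interval endpoints on each feature. Inserting the thresholds one at a time gives at most
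$$\big(2^{K+1}\,(d(4n+2KT+1))^K\big)^T\tag{2}$$
restrictions.

For $T=1$, (2) shows that $\mathcal V_1$ has VC dimension $O_k(\log d)$. Since $\rho_1\in\mathrm{conv}\,\mathcal V_1$, Lemma B.1 gives the first claim.

For the second claim, fix a group and consider the sets $\{t:h_t(z)=1\}$ for $z\in\mathbb R^d$. If they shatter $\ell$ trees, then $\ell\le r$. Counting the cells cut out by the $\ell K$ thresholds also gives $2^\ell\le(1+\ell K/d)^d$. Their VC dimension is therefore $O_k(m)$, where $m=\min\{r,d\}$.

It follows that the normalized vote of each group is uniformly within $\theta/4$ of a uniform vote of $T=O_k(m/\theta^2)$ trees. So $\rho_r$ is within $\theta/4$ of a member of $\mathrm{conv}\,\mathcal V_T$. By (2), this class has $\mathfrak R_n=O_k\big(\sqrt{T\log(d(n+T))/n}\big)$, and Lemma B.1 completes the proof. ∎

*Proof of Corollary 3.3.* PRAdaBoost performs the updates of AdaBoost with $y_ih_t(x_i)$ replaced by $\min_{z\in\mathcal N(x_i)}y_ih_t(z)\in\{-1,1\}$. Let $1/2-\gamma_t$ be the weighted error in iteration $t$. Theorem 5 of Schapire et al. (1998) then gives
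$$\frac1n\sum_i\mathbb I[\rho_1(F;x_i,y_i)\le\theta]\le\prod_{t=1}^T\sqrt{(1-2\gamma_t)^{1-\theta}(1+2\gamma_t)^{1+\theta}}.\tag{3}$$
Each factor increases with $\theta$. At $\theta=\gamma_t/2$ its logarithm equals
$$-\frac12\sum_{j\ge1}(2\gamma_t)^{2j}\Big(\frac1j-\frac1{4j-2}\Big)\le-\gamma_t^2 .$$
For $\theta=\gamma/2$ the right side of (3) is thus below $1/n$, so $\rho_1>\gamma/2$ on the whole sample. Apply Lemma B.1 with $\mathcal G=\mathrm{conv}\,\mathcal V_1$. ∎

## C. Proof of Theorem 4.1

We use two more published results.

**Accelerated gradient** (Beck & Teboulle, 2009). Let $\Phi$ be convex with $L$-Lipschitz gradient on a Euclidean space, and let $p^*$ minimize $\Phi$ over a closed convex set $P$. There are universal numbers $\beta_i\in[0,1)$ such that the iteration
$$v^1=p^0,\qquad p^i=\mathrm{Proj}_P\big(v^i-\nabla\Phi(v^i)/L\big),\qquad v^{i+1}=p^i+\beta_i(p^i-p^{i-1})$$
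satisfies $\Phi(p^i)-\Phi(p^*)\le2L\|p^0-p^*\|^2/(i+1)^2$.

**Vector contraction** (Maurer, 2016). If $\psi:\mathbb R^D\to\mathbb R$ is $\Lambda$-Lipschitz in the Euclidean norm, then the class $\{\psi(f_1,\dots,f_D):f_1,\dots,f_D\in\mathcal G\}$ has Rademacher complexity at most $\sqrt2\,\Lambda D\,\mathfrak R_n(\mathcal G)$.

Pad each tree $h_t$ to $K=2^k-1$ splits $(j_a,\tau_a)$, $a\in[K]$, where we suppress the dependence on $t$. Let $\xi(z)=(\mathbb I[z_{j_a}\le\tau_a])_{a\in[K]}$. We regard $yh_t$ as a function on the set $\xi(\mathbb R^d)\subseteq\{0,1\}^K$. For $u\in\mathbb R^K$ define
$$g_t(u)=\min_\nu\big\{\mathbb E_\nu[yh_t]+2\|u-\mathbb E_\nu\xi\|_1\big\},$$
where $\nu$ ranges over the distributions on $\xi(\mathbb R^d)$. The function $g_t$ is convex and $2$-Lipschitz in the $L_1$ norm. It is one of at most $3^{2^K}$ functions, which we call *types*.

**Lemma C.1.** *For distributions $\mu_j$ on $[x_j-1,x_j+1]$, let $u_t(\mu)=(\mu_{j_a}(-\infty,\tau_a])_{a\in[K]}$. Then*
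$$\rho_{\rm LP}(F;x,y)=\min_\mu\sum_t\alpha_t\,g_t(u_t(\mu)).$$

*Proof.* If $\pi_t$ has marginals $\mu$, let $\nu$ be the law of $\xi(z)$ under $\pi_t$. This gives $g_t(u_t(\mu))\le\mathbb E_{\pi_t}[yh_t]$.

Conversely, realize any $\nu$ as the law of $\xi(z')$ for a finitely supported $z'$. Given $z'$, draw the coordinates $z_j$ independently, so that $(z'_j,z_j)$ follows the monotone coupling of the law of $z'_j$ with $\mu_j$. Then $z$ has marginals $\mu$, and
$$\Pr[\xi_a(z)\ne\xi_a(z')]=|u_t(\mu)_a-\mathbb E_\nu\xi_a|.$$
Hence $\mathbb E[yh_t(z)]\le\mathbb E_\nu[yh_t]+2\|u_t(\mu)-\mathbb E_\nu\xi\|_1$. ∎

*Proof of Theorem 4.1.* Let $Q=\lceil24K/\theta\rceil$. Discard trees of weight zero and unused features.

**Reducing each feature to $Q$ variables.** For a feature $j$, sort the pairs $(t,a)$ with $j_a=j$ by threshold. Lay them out as consecutive subintervals covering $[0,1]$, with lengths proportional to $\alpha_t$. Cut $[0,1]$ into $Q$ equal cells. Let $\tau_{j,b}$ be the largest threshold whose subinterval meets cell $b$ in positive length.

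Consider the following experiment. Draw $t\sim\alpha$. For every $a\in[K]$, let $b_a$ be the cell containing a uniform point of the subinterval of $(t,a)$. Finally draw a uniform $a\in[K]$. Conditionally on $j_a=j$, the cell $b_a$ is uniform on $[Q]$. The experiment depends on $F$ but not on $(x,y)$. For an array $p=(p_{j,b})$, write $p[t]=(p_{j_1,b_1},\dots,p_{j_K,b_K})$.

Given $\mu$, put $p_{j,b}=\mu_j(-\infty,\tau_{j,b}]$ and $p_{j,0}=0$. Almost surely $u_t(\mu)_a$ lies between $p_{j_a,b_a-1}$ and $p_{j_a,b_a}$. The differences telescope, so $\mathbb E\|u_t(\mu)-p[t]\|_1\le K/Q$.

As $\mu_j$ varies, $(p_{j,b})_{b\in[Q]}$ ranges over the set $P_j$ of nondecreasing vectors in $[0,1]^Q$ that satisfy
$$p_{j,b}=p_{j,b+1}\ \text{ if }\tau_{j,b}=\tau_{j,b+1},\qquad p_{j,b}=0\ \text{ if }\tau_{j,b}<x_j-1,\qquad p_{j,b}=1\ \text{ if }\tau_{j,b}\ge x_j+1 .$$
Indeed, such a vector is realized by putting mass $p_{j,b}-p_{j,b-1}$ at $\min\{\tau_{j,b},x_j+1\}$ and the remaining mass at $x_j+1$. The set $P_j$ is described by at most $3Q$ bits, each of which is a constant or a stump evaluated at $x$. With $P=\prod_jP_j$, Lemma C.1 gives
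$$\Big|\rho_{\rm LP}-\min_{p\in P}\mathbb E\,g_t(p[t])\Big|\le2K/Q.\tag{4}$$

**Solving the program in $Q$ steps.** Let $\tilde g_t(u)=\min_v\{g_t(v)+\frac Q2\|u-v\|_2^2\}$ be the Moreau envelope. It is convex, and its gradient is $Q$-Lipschitz with entries in $[-2,2]$. Since $g_t$ is $2\sqrt K$-Lipschitz in the Euclidean norm,
$$g_t-2K/Q\le\tilde g_t\le g_t.\tag{5}$$

Put $\Phi(p)=\mathbb E\,\tilde g_t(p[t])$, and use the inner product $\langle p,p'\rangle=\mathbb E[p_{j_a,b_a}p'_{j_a,b_a}]$. We have $\mathbb E\|p[t]\|_2^2=K\|p\|^2$. So $\nabla\Phi$ is $L$-Lipschitz with $L=KQ$, and
$$\frac{\nabla\Phi(p)_{j,b}}L=\frac1Q\,\mathbb E\big[\partial_a\tilde g_t(p[t])\ \big|\ j_a=j,\ b_a=b\big].\tag{6}$$
The inner product weights the $Q$ variables of a feature equally. Projection onto $P$ is therefore the ordinary projection onto each $P_j$.

Run $Q$ accelerated steps from $p^0=0$. Since $\|p^*\|\le1$, the optimization error is at most $2K/Q$. Together with (4) and (5), this gives
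$$|\Phi(p^Q)-\rho_{\rm LP}|\le6K/Q\le\theta/4.\tag{7}$$

**Bounding the complexity of the solver.** All coordinates of $p^i$ lie in $[0,1]$, and all coordinates of $v^i$ lie in $[-1,2]$. Apart from averages with weights independent of $(x,y)$, the computation of $\Phi(p^Q)$ uses four operations:

1. Given a type and $u\in[-1,2]^K$, return $\tilde g(u)$ or a specified partial derivative.
2. Given the bits describing $P_j$ and vectors $v\in[-1,2]^Q$ and $G\in[-2,2]^Q$, return a specified coordinate of $\mathrm{Proj}_{P_j}(v-G/Q)$.
3. Given $p,p',\beta\in[0,1]$, return $p+\beta(p-p')$.
4. Copy a number in $[-5K,5K]$.

Encode the choice of operation and its discrete arguments by bits. This defines one function $\psi$ on a subset of $\mathbb R^D$, where $D=O_k(Q)$, and $\psi$ depends only on $k$ and $Q$. Its values lie in $[-5K,5K]$.

For fixed bits, $\psi$ is $O_k(Q)$-Lipschitz. Inputs with different bits are at distance at least one. Hence $\psi$ is $\Lambda$-Lipschitz on its whole domain, with $\Lambda=O_k(Q)$. Extend it to $\mathbb R^D$ with the same Lipschitz constant and clip it to $[-5K,5K]$.

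Let $\mathcal U_0$ be the convex hull of the functions $0$, $1$, $\mathbb I[y=1]$, $\mathbb I[y=-1]$, $\mathbb I[x_j\le\tau]$ and $\mathbb I[x_j>\tau]$. These have VC dimension $O(\log d)$, so $\mathfrak R_n(\mathcal U_0)=O(\sqrt{\log d/n})$. Define
$$\mathcal U_{i+1}=\mathrm{conv}\{\psi(f_1,\dots,f_D):f_1,\dots,f_D\in\mathcal U_i\}.$$
These classes are nested, by the copy operation.

One accelerated step takes three levels: the conditional expectation in (6), the projection, and the extrapolation. The final evaluation of $\Phi$ takes one more. Thus, for every $F$, the function $(x,y)\mapsto\Phi(p^Q)$ belongs to $\mathcal U_{3Q+1}$. Vector contraction gives
$$\mathfrak R_n(\mathcal U_{3Q+1})\le(\sqrt2\,\Lambda D)^{3Q+1}\,\mathfrak R_n(\mathcal U_0)\le2^{O_k(Q\log Q)}\sqrt{\log d/n}.$$
The theorem follows from (7) and Lemma B.1. ∎

## D. Proof of Theorem 4.2

Let $w=\lfloor\log_2d\rfloor-1$. We construct positive examples $x_{i,b}$, for $i\in\mathbb Z_s^q$ and $b\in[w]$, with the following property. For any bits $a_{i,b}$, some ensemble of depth three has $\rho_{\rm LP}\ge\theta$ where $a_{i,b}=1$, and $\rho_*<0$ where $a_{i,b}=0$. The theorem then follows as in Appendix A: take $\mathcal D$ uniform on these $s^qw$ examples, draw $s^qw/2$ of them, and set $a_{i,b}=1$ on those drawn.

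**Decoding along a line.** Let $\mathbb F$ be a field of characteristic two with $q+2\le|\mathbb F|\le2q+2$. Let $\chi:\mathbb F\to\mathbb F_2$ be additive with $\chi(1)=1$. Put $\Omega=(\mathbb F^s)^q$, and let $e_i\in\Omega$ have the $i_j$-th unit vector as its $j$-th block. The polynomial
$$P_b(\omega)=\sum_i a_{i,b}\prod_{j=1}^q\omega_{j,i_j}$$
has degree at most $q\le|\mathbb F|-2$, and $P_b(e_i)=a_{i,b}$.

A univariate polynomial of degree at most $|\mathbb F|-2$ sums to zero over $\mathbb F$. Applying this to $\lambda\mapsto P_b(e_i+\lambda\omega)$ gives, for every $\omega\in\Omega$,
$$a_{i,b}=\bigoplus_{\lambda\ne0}\chi\Big(P_b\big(\lambda(\omega+\lambda^{-1}e_i)\big)\Big).\tag{8}$$

**A reversible program.** The state of the program is an element of $\Omega$, and there are two kinds of steps. A *move* reads one of the $q\sigma$ bits of $i$ and accordingly applies one of two permutations of $\Omega$. A *lookup* with parameter $\lambda$ keeps the current state $\omega'$ and emits the bit $\chi(P_b(\lambda\omega'))$.

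For any $\kappa\in\mathbb F$, we can add $\kappa e_i$ to the state in $2q\sigma$ moves. First rotate each block $j$ cyclically by $-i_j$, one bit of $i_j$ at a time. As part of the last of these moves, add $\kappa$ to coordinate $0$ of every block. Then undo the rotations.

Starting from $\omega$, the program visits $\omega+\lambda^{-1}e_i$ for each $\lambda\ne0$ in turn and performs there a lookup with parameter $\lambda$. It has
$$L=(2q\sigma+1)(|\mathbb F|-1)\le9q^2\sigma$$
steps. By (8), the emitted bits have parity $a_{i,b}$ for every starting state.

**Examples and trees.** The example $x_{i,b}$ has fixed features storing the bits of $i$, and a fixed feature storing $c_b$ for each $c\in\{0,1\}^w$. It also has free binary features $z_{\ell,\omega}$ for $1\le\ell<L$ and $\omega\in\Omega$. We set $z_{0,\omega}=z_{L,\omega}=0$. The number of features is at most $L|\Omega|+2^w\le d$.

For each step $\ell\in[L]$ and each state $\omega$ we define a check.

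- If step $\ell$ is a move, read its control bit, which selects a permutation $\pi$. Check that $z_{\ell,\pi(\omega)}=z_{\ell-1,\omega}$.
- If step $\ell$ is a lookup, read the emitted bit from the fixed feature indexed by $c=(\chi(P_1(\lambda\omega)),\dots,\chi(P_w(\lambda\omega)))$. Check that $z_{\ell,\omega}\oplus z_{\ell-1,\omega}$ equals this bit.

Each check is a tree of depth at most three, with output $-1$ if the check holds and $+1$ if it fails. Let $G$ be the uniform vote of these $L|\Omega|$ trees. Using also the constant tree $+1$, form the ensemble
$$F=\frac{LG+(L-1)}{2L-1}.$$

**Margins.** Fix $(i,b)$. Every step is a permutation, so the checks form $|\Omega|$ disjoint paths of length $L$, one for each starting state.

If $a_{i,b}=0$, the adversary sets each variable to the parity of the bits emitted so far on its path. All checks then hold, so $G=-1$ and $\rho_*<0$.

If $a_{i,b}=1$, take any feasible solution of the linear program and any path. Let $p_\ell$ be the marginal probability that the $\ell$-th variable of the path differs from the parity emitted up to step $\ell$. Then $p_0=0$ and $p_L=1$. Under any joint distribution with these marginals, the $\ell$-th check fails with probability at least $|p_\ell-p_{\ell-1}|$.

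The failure probabilities on each path therefore sum to at least one. Hence $\rho_{\rm LP}(G)\ge-1+2/L$, and $\rho_{\rm LP}(F)\ge1/(2L-1)\ge\theta$. ∎

## E. Proof of Theorem 5.1

Apply Lemma A.1(b) with $N=n$, $w=1$ and $\theta=3/4$. We obtain points $x_i$ for $i\in[n^3]$, and trees $f_{I,0},\dots,f_{I,R-1}$ for each $n$-element set $I\subset[n^3]$. If $i\in I$, at most $R/8$ of these trees output $-1$ at any point of $\mathcal N(x_i)$. If $i\notin I$, all of them output $-1$ at some point.

Let $J=8nR$ and $\ell=2nR-1$. These numbers are coprime, and $1/8\le\ell/J<1/4$.

**The distribution.** Draw $i\in[n^3]$ and a color $c\in[3]$ uniformly. Append to $x_i$ a feature with value $3i$, so that two splits can test the value of $i$ under any perturbation. Append three fixed features that indicate the color. Finally append four free features, on which the adversary writes a mode in $[3]$, an $n$-element set $I'\subset[n^3]$, and two offsets $o,o'\in\mathbb Z_J$.

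**The base class.** The class $\mathcal H$ contains three stumps, of which the $c$-th outputs $-1$ exactly on color $c$. It also contains a tree $h_{I,t}$ for each $n$-element set $I$ and each $t\in\{0,\dots,J-1\}$. This tree outputs $-1$ exactly in the following cases:

- in mode 1, when $f_{I,\,t\bmod R}$ outputs $-1$;
- in mode 2, when $t$ lies in the cyclic window of length $\ell$ that starts at $o$ if $I=I'$, and at $o'$ if $I\ne I'$;
- in mode 3, when $t\le\ell$, unless $t<n$ and $i$ is the $(t+1)$-th smallest element of $I$.

For fixed $(I,t)$, the rules in modes 2 and 3 need only a constant number of threshold tests. So all trees have constant depth.

With probability at least $1-1/n-3(2/3)^n$, the $n$ sampled indices are distinct and all three colors occur. Assume this, and let $I^*$ be the set of sampled indices.

*Proof of part 1.* Because of mode 2, each $h_{I,t}$ has adversarial loss one on every example. Under any weights, some stump has error at most $1/3$. PRAdaBoost therefore selects only stumps, and $\gamma_t\ge1/6$.

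By (3) with $\theta=0$, the fraction of training examples without a positive margin is at most $e^{-T/18}<1/n$. The margin of the output depends only on the color, and all colors occur in the sample. So the adversarial error is zero.

*Proof of part 2.* For an ensemble, let $W$ be the largest weight voting $-1$ at any perturbation of any training example. The minimum exact training margin is $1-2W$.

Let $F^*$ be the uniform vote of the trees $h_{I^*,t}$. On training examples, its weight voting $-1$ is at most $1/8$ in mode 1 and exactly $\ell/J$ in modes 2 and 3. So $F^*$ has $W=\ell/J$, and its margin exceeds $1/2$.

Now take any ensemble with $W\le\ell/J$, and let $\beta$ be the total weight of its stumps. Choose a training example whose color has a stump of weight at least $\beta/3$. In mode 2, with any $I'$ and independent uniform offsets, the expected weight voting $-1$ is at least
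$$\beta/3+(1-\beta)\ell/J .$$
Since $\ell/J<1/3$, we get $\beta=0$, and the weight voting $-1$ equals $\ell/J$ for all $I'$, $o$ and $o'$.

Varying $o$ alone shows that all windows of length $\ell$ among the trees $h_{I',t}$ have equal weight. Thus $\alpha_{I',t}=\alpha_{I',t+\ell}$ for all $t\in\mathbb Z_J$. Since $\ell$ and $J$ are coprime, $\alpha_{I',t}=a_{I'}/J$ for some numbers $a_{I'}$ that sum to one.

In mode 3, the weight voting $-1$ on index $i$ is $(\ell+1-\sum_{I\ni i}a_I)/J$. This is at most $\ell/J$ only if every $I$ with $a_I>0$ contains $i$. That holds for all $i\in I^*$, and all the sets have size $n$. So the ensemble is $F^*$.

On every index outside $I^*$, mode 1 gives $F^*$ exact margin $-1$. Hence $\mathrm{err}(F^*)\ge1-1/n^2$.

*Proof of part 3.* Let $\theta^*=1-2\ell/J$. The combination $AF^*$ has empirical loss at most $e^{-A\theta^*}$. Write a minimizer as $A'F$, where $A'\le A$ and $F$ is an ensemble with minimum training margin $\theta'$. Then
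$$\tfrac1n\,e^{-A'\theta'}\le e^{-A\theta^*}.$$
For $A>(\ln n)/\theta^*$, this gives $\theta'\ge\theta^*-(\ln n)/A$.

The minimum training margin is continuous on the simplex of weights over $\mathcal H$, and $F^*$ is its unique maximizer. By compactness, for all sufficiently large $A$ the weights of $F$ are within $L_1$ distance $1/2$ of those of $F^*$. There are only finitely many samples, so one threshold on $A$ works for all of them. Then $F$ has exact margin at most $-1/2$ on every index outside $I^*$, and $\mathrm{err}(F)\ge1-1/n^2$. ∎
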